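# Optimal strategies in Markov decision processes under a generic finitely additive evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Markov decision processes (MDPs) with finitely many states and actions, in which the expected stage rewards are aggregated by a diffuse charge on the set of stages. Flesch, Predtetchinski, Sudderth and Venel [2026] constructed an MDP and a charge with no optimal strategy. We determine how far their counterexample extends. There is a dense $G_\delta$ set of diffuse charges, in total variation, under each of which a communicating MDP has an optimal strategy only if one pure stationary strategy is optimal for all diffuse charges. This set does not depend on the MDP. An arbitrary MDP has an optimal strategy under every diffuse charge if and only if a finite list of pure strategies contains an optimal one for each such charge. Finally, under each of our generic charges, and under the charge of the original counterexample, existence of an optimal strategy is undecidable for seven-state MDPs with rational data.

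## 1. Introduction

In a Markov decision process (MDP) with an infinite horizon, each strategy generates a stream of expected rewards. A patient decision maker can evaluate this stream by integrating it against a diffuse charge, that is, a finitely additive probability that vanishes on finite sets of stages. All MDPs in this paper have finitely many states and actions.

Neyman [2023] proved that one pure stationary strategy is optimal for all diffuse charges that obey the time value of money principle. Neyman [2026] extended this to all translation invariant charges. In the other direction, Flesch, Predtetchinski, Sudderth and Venel [2026] gave a three-state MDP, and a charge tailored to it, with no optimal strategy. These results leave open whether such charges are exceptional, and which MDPs admit such a charge.

We answer both questions. For a communicating MDP the answer depends on two numbers. The *gain* is the best long-run average reward. The *peak* is the best expected reward that can be arranged for a single late stage, averaged over the phases if the MDP is periodic. If the two are equal, one pure stationary strategy is optimal for every diffuse charge. In every other case, a generic diffuse charge admits no optimal strategy, and the same generic set of charges works for all MDPs (cf. Theorem 6 and Corollary 7).

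For example, the gain is below the peak whenever a pure stationary average-optimal strategy gives up some immediate reward in a recurrent state. Thus every charge covered by Neyman's theorems has arbitrarily small perturbations that destroy existence in all such MDPs at once. Without communication, existence for all diffuse charges holds exactly when an explicit finite list of strategies always contains an optimal one. These criteria cannot be turned into an algorithm, and existence is also undecidable under the charge of Flesch et al. (cf. Theorem 8).

Our category argument is related to the theorem of Kenderov, Moors and Sciffer [1998] that the norm attaining functionals on an infinite-dimensional space $C(T)$ form a meagre set. In the MDP of Flesch et al., existence is itself a question of norm attainment (cf. Section 6). In a general MDP the choices at different stages interact, and we control this interaction by a coupling.

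Section 2 collects preliminaries, and Section 3 describes the model. Section 4 contains the main result. Section 5 treats undecidability, and Section 6 offers some final remarks.

## 2. Preliminaries

We work in ZFC and write $\mathbb N=\{1,2,\ldots\}$.

**Charges.** A *charge* is a finitely additive probability on all subsets of $\mathbb N$ (cf. Rao and Rao [1983]). It is *diffuse* if it vanishes on finite sets. We write $\mu(h)$ for the integral of a bounded sequence $h$. The set $\Delta^d$ of diffuse charges is closed in the dual of $\ell^\infty$. Hence it is a complete metric space under the total variation distance
$$\|\mu-\nu\|=\sup\{|\mu(h)-\nu(h)|:\|h\|_\infty\le 1\}.$$
All topological statements about charges refer to this distance.

**Ultrafilters and point masses.** All ultrafilters are free ultrafilters on $\mathbb N$. An ultrafilter $U$ defines a $\{0,1\}$-valued diffuse charge $\delta_U$, whose integral is the limit along $U$.

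For $k\in\mathbb Z$, let $E+k=\{t+k:t\in E\}\cap\mathbb N$, and let $U+k$ be the ultrafilter generated by the sets $E+k$ with $E\in U$. These translates of $U$ are distinct, as one sees from residues modulo large integers. For $\mu\in\Delta^d$, define the mass at $U$ and the mass on its other translates by
$$\mu\{U\}=\inf_{E\in U}\mu(E),\qquad \mu^\circ\{U\}=\sum_{k\ne0}\mu\{U+k\}.$$
Finitely many distinct ultrafilters contain pairwise disjoint sets. Therefore
$$\sum_U\mu\{U\}\le1,\qquad \sum_U|\mu\{U\}-\nu\{U\}|\le\|\mu-\nu\|.$$
In particular, only countably many ultrafilters have positive mass, and both $\mu\{U\}$ and $\mu^\circ\{U\}$ are continuous in $\mu$.

**Families of ultrafilters.** The next lemma adapts the standard construction of an irreducible map (cf. Gleason [1958]).

**Lemma 1.** *There are countably many uncountable families $\mathcal U_X$ of ultrafilters such that:*

(a) *all their members contain the set of squares;*

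(b) *for every finite partition of $\mathbb N$, there are an index $X$ and a cell of the partition that belongs to every $U\in\mathcal U_X$.*

**Proof:** Call the sets $\{n^2:n\in\mathbb N,\ n\equiv i \bmod 2^k\}$ *basic*. Two basic sets are nested or disjoint, and each splits into two basic sets. By Zorn's lemma, there is a filter $\mathcal F$ containing the cofinite sets that is maximal subject to each of its members meeting each basic set.

For basic $X$, let $\mathcal U_X$ consist of the ultrafilters that contain $\mathcal F\cup\{X\}$. Each infinite branch of basic subsets of $X$ extends, together with $\mathcal F$, to such an ultrafilter. Different branches give different ultrafilters, so $\mathcal U_X$ is uncountable. Part (a) is clear.

Let $X$ be basic, let $E\subseteq\mathbb N$, and put $Y=E\cup(\mathbb N\setminus X)$. If $Y\in\mathcal F$, then $E$ belongs to all members of $\mathcal U_X$. Otherwise maximality gives $F\in\mathcal F$ and a basic $X'$ with $F\cap Y\cap X'=\emptyset$. Then $\emptyset\ne F\cap X'\subseteq X\setminus E$. So $X\cap X'$ is basic, and $E$ belongs to no member of $\mathcal U_{X\cap X'}\subseteq\mathcal U_X$.

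Applying this to the cells one after another gives a family whose members agree about every cell. An ultrafilter contains one of the cells, which proves (b). ∎

## 3. The model

### 3.1 Markov decision processes and aggregation charges

An MDP has a finite state space $S$, an initial state $s^*$, finite nonempty action sets $A(s)$, rewards $r(s,a)$ and transition probabilities $p(z|s,a)$. Let $R=\max_{s,a}|r(s,a)|$. We denote the state, action and reward at stage $t$ by $s_t$, $a_t$ and $r_t$.

A *strategy* assigns to every finite history a distribution over the available actions. It is *pure* if it never randomizes, and *stationary* if it depends only on the current state. For $\mu\in\Delta^d$, the *payoff* of a strategy $\sigma$ and the *value* are
$$u_\mu(\sigma)=\int_{t\in\mathbb N}\mathbb E_\sigma[r_t]\,\mu(dt),\qquad v_\mu=\sup_\sigma u_\mu(\sigma).$$
Both are $R$-Lipschitz in $\mu$. The strategy $\sigma$ is *optimal in the MDP$(\mu)$* if $u_\mu(\sigma)=v_\mu$.

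### 3.2 Gain and peak

**Components.** An *end component* is a nonempty set $C\subseteq S$, with nonempty action sets $A_C(s)\subseteq A(s)$, such that these actions keep the play in $C$ and their possible transitions make $C$ strongly connected. We call the maximal end components simply *components*. They have disjoint state sets. The MDP is *communicating* if it is itself a component.

Under any strategy, the states and actions that occur infinitely often almost surely form an end component (cf. de Alfaro [1997]). Thus the play almost surely *settles*: from some stage on, it stays in one component $C$ and uses only actions of $A_C$.

**The gain.** Fix a component $C$ and allow only the actions of $A_C$. We use the following standard facts (cf. Blackwell [1962] and Puterman [1994, Chapters 8 and 9]).

- The optimal long-run average reward $g_C$, called the *gain*, does not depend on the initial state.
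- A pure stationary strategy attains it from every state. We fix one and call it $f_C$.
- There is a constant $H$ such that no strategy earns more than $Lg_C+H$ in expectation over $L$ stages. We take the same $H$ for all components.

**The peak.** For $s\in C$, let
$$V_0(s)=\max_{a\in A_C(s)}r(s,a),\qquad V_{k+1}(s)=\max_{a\in A_C(s)}\sum_z p(z|s,a)V_k(z).\tag{1}$$
This is the best expected reward exactly $k$ stages after a visit to $s$, when all other stages are disregarded. Let $d$ be the period of the transition graph of $C$. Label the cyclic classes by a map $\chi:C\to\mathbb Z_d$ that increases by one along every transition.

**Lemma 2.** *There is a function $m_C:\mathbb Z_d\to[-R,R]$ such that $V_k(s)-m_C(\chi(s)+k)\to0$ as $k\to\infty$, for each $s\in C$.*

**Proof:** Let $\Pi$ be the transition matrix obtained by randomizing uniformly over $A_C(s)$. It is irreducible with period $d$. So there are $n_0\in\mathbb N$ and $\eta\in(0,1)$ such that
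$$\Pi^{n_0}(s,z)\ge\eta\quad\text{whenever }\chi(z)=\chi(s)+n_0.\tag{2}$$
Fix $j\in\mathbb Z_d$. Let $\overline V_k$ and $\underline V_k$ be the maximum and minimum of $V_k$ over the states with $\chi(s)+k=j$. By Eq. (1), the first sequence is nonincreasing and the second is nondecreasing. Since $V_{k+n_0}\ge\Pi^{n_0}V_k$, we have
$$\underline V_{k+n_0}\ge\eta\overline V_k+(1-\eta)\underline V_k.$$
Hence the two sequences have a common limit, which we call $m_C(j)$. ∎

Let $\epsilon_k$ be the maximum of $|V_k(s)-m_C(\chi(s)+k)|$ over all components $C$ and all $s\in C$, so that $\epsilon_k\to0$. The *peak* of $C$ is
$$\bar m_C=\frac1d\sum_{j\in\mathbb Z_d}m_C(j).$$
We call $C$ *flat* if $g_C=\bar m_C$.

**Lemma 3.** (a) *If $\psi$ is an invariant distribution of the chain induced by $f_C$ on $C$, then $g_C\le\psi\cdot V_0\le\psi\cdot V_1\le\cdots$, and this sequence converges to $\bar m_C$.*

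(b) *If $C$ is flat and $f_C$ is played from $s\in C$, then the expected reward $k$ stages later is $m_C(\chi(s)+k)+o(1)$.*

**Proof:** We have $g_C=\sum_s\psi(s)r(s,f_C(s))$. The inequalities in (a) follow by inserting the action $f_C(s)$ in Eq. (1). The limit follows from Lemma 2, since $\psi$ gives mass $1/d$ to each cyclic class.

In (b), the difference between the expected reward and $m_C(\chi(s)+k)$ is asymptotically periodic, because the chain is finite. Its limit superior is at most zero by Lemma 2, and its Cesàro limit is $g_C-\bar m_C=0$. So it tends to zero. ∎

By (a), $C$ is not flat if $f_C$ fails to maximize the immediate reward over $A_C(s)$ in one of its recurrent states $s$.

**Example 4.** In the even–or–odd MDP of Flesch et al. [2026], the decision maker chooses at each odd stage between the rewards $(1,0)$ and $(0,1)$ for that stage and the next. The gain is $\frac12$ and the peak is $1$.

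For a smaller example, let the states and actions be $0$ and $1$, let $r(s,a)=s-a$, and let the next state equal $a$ with probability $\frac34$. Since $\mathbb E[s_{t+1}]=\frac14+\frac12\mathbb E[a_t]$, the gain is $\frac14$. Since $V_1\equiv\frac34$, the peak is $\frac34$. This MDP remains non-flat after any small change of its rewards and transitions: the gain and $V_1$ vary continuously, and the peak is at least $\min V_1$. ◆

**Simple strategies.** Let $D$ be the least common multiple of the periods of the components. Consider a rule that assigns to each pair $(s,\,t\bmod D)$ either an action in $A(s)$ or the instruction *stop*. Stopping is allowed only if $s$ lies in a flat component $C$. The associated *simple strategy* follows the rule until it first says stop, and plays $f_C$ from that stage on. Simple strategies are pure, and each MDP has finitely many.

## 4. Non-existence of optimal strategies under a generic charge

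We first recall the positive result against which ours should be compared.

**Theorem 5** (Neyman [2026, Theorem 5]). *Every MDP has a pure stationary strategy that is optimal for all translation invariant charges.*

**The set $\mathcal G$.** For an index $X$ from Lemma 1 and integers $j\ge0$ and $n\ge1$, let
$$\mathcal G_{X,j,n}=\big\{\mu\in\Delta^d:\ \mu\{U+j\}>n\,\mu^\circ\{U+j\}\text{ for some }U\in\mathcal U_X\big\}.$$
Let $\mathcal G$ be the intersection of these countably many sets.

**Intuition:** Suppose that the mass at $U+j$ is much larger than the total mass on its other translates. An optimal strategy must then nearly attain the peak along $U+j$, since preparing for those stages costs comparatively little. The ultrafilter $U$ depends on $j$, so these demands seem to concern unrelated stages. However, Lemma 1 gives a family $\mathcal U_X$ on which the strategy performs almost identically. The strategy must therefore nearly attain the peak at many consecutive stages, which is possible only in flat components.

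**Theorem 6.** *The set $\mathcal G$ is a dense $G_\delta$ subset of $\Delta^d$. For every $\mu\in\mathcal G$ and every MDP:*

(a) *under any optimal strategy of the MDP$(\mu)$, the play almost surely settles in a flat component;*

(b) *if the MDP$(\mu)$ has an optimal strategy, then it has a simple optimal strategy.*

**Proof:** We establish five claims.

**Claim 1:** *$\mathcal G$ is a dense $G_\delta$ set.*

*Proof of Claim 1:* Each $\mathcal G_{X,j,n}$ is a union of open sets. Let $\mu\in\Delta^d$. As $\mathcal U_X$ is uncountable, some $U\in\mathcal U_X$ has $\mu\{U+k\}=0$ for all $k\in\mathbb Z$. Then $(1-\epsilon)\mu+\epsilon\delta_{U+j}\in\mathcal G_{X,j,n}$ for every $\epsilon\in(0,1)$. So $\mathcal G_{X,j,n}$ is dense, and Baire's theorem applies.

For the other claims, fix an MDP and a strategy $\sigma$. Put $m(s)=m_C(\chi(s))$ if $s$ lies in a component $C$, and $m(s)=0$ otherwise. Define the *shortfall* at stage $t$ by
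$$\ell_t=\mathbb E_\sigma[m(s_t)-r_t].$$
Let $q_C$ be the probability of settling in $C$. Let $\tau$ be the first stage from which the play is settled, and let $\pi_N=\mathbb P_\sigma(\tau>N)$. Then $\pi_N\to0$.

Define $\sigma^N$ by changing $\sigma$ as follows: if $s_N$ lies in a component $C$, then from stage $N$ on, any action outside $A_C$ is replaced by an action of $A_C$. The plays under $\sigma$ and $\sigma^N$ can be coupled to agree on $\{\tau\le N\}$. Also, $s_N$ lies outside all components with probability at most $\pi_N$. Below, $O(\pi_N)$ denotes a term bounded in absolute value by an absolute constant times $R\pi_N$.

**Claim 2:** *We have $\liminf_t\ell_t\ge0$. Moreover, for every positive multiple $L$ of $D$,*
$$\liminf_{t\to\infty}\frac1L\sum_{j=0}^{L-1}\ell_{t+j}\ \ge\ \sum_Cq_C(\bar m_C-g_C)-\frac HL.\tag{3}$$

*Proof of Claim 2:* Under $\sigma^N$, condition on a history ending in $s_N\in C$. For $t\ge N$, we have $m(s_t)=m_C(\chi(s_N)+t-N)$, while the expected reward is at most $V_{t-N}(s_N)$. Hence $\ell_t\ge-\epsilon_{t-N}-O(\pi_N)$. Letting $t$ and then $N$ tend to infinity gives the first assertion.

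Under the same conditioning, $\sum_{j<L}m(s_{N+j})=L\bar m_C$. The expected total reward at these stages is at most $Lg_C+H$. As $\mathbb P_\sigma(s_N\in C)\to q_C$ and $\pi_N\to0$, Eq. (3) follows.

**Claim 3:** *Let $\sigma$ be optimal for $\mu\in\Delta^d$. If an ultrafilter $U$ contains a set whose gaps tend to infinity, then*
$$\mu\{U\}\cdot\lim_{t\to U}\ell_t\ \le\ 2R\,\mu^\circ\{U\}.$$

*Proof of Claim 3:* Fix $K,N\in\mathbb N$. Take $E\in U$ with $\min E>N+K$ and with all gaps larger than $K$. Call the disjoint intervals $\{b-K,\ldots,b\}$, for $b\in E$, *windows*.

We define a deviation $\sigma'$ in which the decision maker keeps a fictitious play of $\sigma^N$ beside the real play. The two plays are identical until the state $s_N$ is reached. If $s_N$ lies in no component, they remain identical forever. If $s_N\in C$, she proceeds as follows at each stage $t\ge N$.

1. In the window ending at $b$, she plays a maximizer in the definition of $V_{b-t}$ at the real state. The fictitious play moves independently.
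2. Outside the windows, if the two states are equal, she plays the fictitious action. The fictitious play adopts the real transition.
3. Outside the windows, if the two states differ, she randomizes uniformly over $A_C$. The fictitious play moves independently.

The fictitious play has the law induced by $\sigma^N$. The real play has the law induced by an ordinary strategy, obtained by conditioning each action on the real history. If $s_N\in C$, both plays stay in $C$, and at each stage they are in the same cyclic class.

At a stage $b\in E$, Lemma 2 therefore gives
$$\mathbb E_{\sigma'}[r_b]\ge\mathbb E_{\sigma^N}[m(s_b)]-\epsilon_K-O(\pi_N).$$

Between windows, the two plays move independently until they meet, and then stay together. Before they meet, the real play has transition matrix $\Pi$. By Eq. (2), whatever the past, they meet within $n_0$ such steps with probability at least $\eta$. Thus, at a stage $b+k$ after $b\in E$ and before the next window, their rewards differ with probability at most
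$$\gamma_k=(1-\eta)^{\lfloor(k-1)/n_0\rfloor}.$$
Here we use common values of $n_0$ and $\eta$ for all components. Put $\gamma_k=1$ for $-K\le k\le-1$, and $\gamma_k=0$ for $k<-K$. Then, for every $t$,
$$\mathbb E_{\sigma'}[r_t]-\mathbb E_{\sigma^N}[r_t]\ \ge\ \mathbb I_E(t)\big(\ell_t-\epsilon_K-O(\pi_N)\big)-2R\sum_{k\ne0}\gamma_k\,\mathbb I_{E+k}(t).$$
The series converges uniformly in $t$, so it can be integrated term by term. Optimality gives $u_\mu(\sigma')\le u_\mu(\sigma)=u_\mu(\sigma^N)+O(\pi_N)$. Consequently,
$$\mu(\mathbb I_E\,\ell)\ \le\ \epsilon_K+O(\pi_N)+2R\sum_{k\ne0}\gamma_k\,\mu(E+k).$$

Now let $E$ shrink along $U$, directed by reverse inclusion. The left side tends to $\mu\{U\}\lim_{t\to U}\ell_t$. Since $\sum_k\gamma_k<\infty$, the series tends to $\sum_{k\ne0}\gamma_k\,\mu\{U+k\}$, which is at most $\mu^\circ\{U\}$. Letting $K,N\to\infty$ proves the claim.

**Claim 4:** *If $\sigma$ is optimal for $\mu\in\mathcal G$, then $q_C=0$ for every non-flat component $C$.*

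*Proof of Claim 4:* Fix $n\in\mathbb N$ and a positive multiple $L$ of $D$. Partition $\mathbb N$ into finitely many cells so that, on each cell, each of the bounded functions $t\mapsto\ell_{t+j}$, $0\le j<L$, varies by at most $1/n$. By Lemma 1, some cell $Z$ belongs to all members of some family $\mathcal U_X$. In particular, $Z$ is infinite.

Fix $j<L$. Choose $U\in\mathcal U_X$ with $\mu\{U+j\}>n\mu^\circ\{U+j\}$. The ultrafilter $U+j$ contains a translate of the squares, so Claim 3 gives $\lim_{t\to U}\ell_{t+j}\le2R/n$. As $Z\in U$, it follows that
$$\ell_{t+j}\le\frac{2R+1}{n}\quad\text{for all }t\in Z.$$
This holds for every $j<L$ with the same set $Z$. By Eq. (3),
$$\sum_Cq_C(\bar m_C-g_C)\le\frac{2R+1}{n}+\frac HL.$$
All terms on the left are nonnegative by Lemma 3. Letting $n,L\to\infty$ proves the claim, and hence (a).

**Claim 5:** *If the play under $\sigma$ almost surely settles in a flat component, then for each $\mu\in\Delta^d$ some simple strategy $f$ satisfies $u_\mu(f)\ge u_\mu(\sigma)$.*

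*Proof of Claim 5:* For $s$ in a flat component $C$ and $i\in\mathbb Z_D$, put
$$w(s,i)=\int_{t\in\mathbb N}m_C(\chi(s)+t-i)\,\mu(dt).$$
Form an auxiliary MDP on the pairs $(s,\,t\bmod D)$, with the original actions and transitions and with constant reward $-R$. Whenever $s$ lies in a flat component, add an action *stop* at $(s,i)$, leading to an absorbing state with reward $w(s,i)$.

The auxiliary MDP has a pure stationary strategy that attains its long-run average value $\hat v$. This strategy is a rule defining a simple strategy $f$. Let $\zeta$ be the stage at which $f$ stops. Apply Lemma 3(b) to the finitely many histories with $\zeta\le N$, and bound all other rewards below by $-R$. This gives
$$u_\mu(f)\ge\mathbb E_f\big[w(s_\zeta,\zeta)\,\mathbb I_{\{\zeta\le N\}}\big]-R\,\mathbb P_f(\zeta>N).$$
The right side tends to $\hat v$, so $u_\mu(f)\ge\hat v$.

In the auxiliary MDP one can also follow $\sigma$ and stop at stage $N$ if possible. On $\{\tau\le N\}$, the state $s_N$ almost surely lies in a flat component $C$, and $m(s_t)=m_C(\chi(s_N)+t-N)$ for all $t\ge N$. Hence
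$$\hat v\ \ge\ \mathbb E_\sigma\big[w(s_N,N)\,\mathbb I_{\{\tau\le N\}}\big]-O(\pi_N)\ =\ \int_{t\in\mathbb N}\mathbb E_\sigma[m(s_t)]\,\mu(dt)-O(\pi_N).$$
Only a finite sum, over the values of $s_N$, is interchanged with the integral. By Claim 2, the last integral is at least $u_\mu(\sigma)$. Letting $N\to\infty$ proves the claim. Together with (a), it gives (b). ∎

**Corollary 7.** (a) *Consider a communicating MDP. If it is flat, one pure stationary strategy is optimal for all diffuse charges. If it is not flat, then for every $\mu\in\mathcal G$ it has no optimal strategy, pure or randomized.*

(b) *Consider any MDP and any open set $\mathcal O\subseteq\Delta^d$, for instance $\mathcal O=\Delta^d$. An optimal strategy exists for every $\mu\in\mathcal O$ if and only if, for every $\mu\in\mathcal O$, one of the finitely many simple strategies is optimal.*

**Proof:** In (a) there is a single component $C$, and $m(s_t)=m_C(\chi(s^*)+t-1)$ under every strategy. By Claim 2, the integral of this sequence bounds every payoff. If $C$ is flat, $f_C$ attains the bound by Lemma 3(b). If not, Theorem 6(a) applies.

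In (b), suppose that optimal strategies exist throughout $\mathcal O$. By Theorem 6(b), we have $v_\mu=\max_{f\text{ simple}}u_\mu(f)$ on $\mathcal G\cap\mathcal O$, which is dense in $\mathcal O$. Both sides are continuous, so they agree on $\mathcal O$. The converse is immediate. ∎

## 5. Undecidability of existence

We recall the charge of Flesch et al. [2026]. Let $\phi$ be a frequency charge, that is, a charge extending natural density. It is translation invariant. Let $\mu_0$ be $\phi$ conditioned on the odd stages, and for $n\ge1$ let $\mu_n$ be $\phi$ conditioned on $2^n\mathbb N$. Let $\mu_*$ be an accumulation point of $(\mu_n)$ for pointwise convergence, and put
$$\mu^\dagger=\tfrac12\mu_0+\tfrac12\mu_*.$$
By construction, $\mu_*(2^n\mathbb N)=1$ for each $n$, and each $\phi$-null set is $\mu^\dagger$-null.

Balaji et al. [2019] used the recursion in Eq. (1) to simulate counter programs, and proved that finding optimal actions for a horizon given in binary is EXPTIME-complete. Varonka and Watanabe [2025] decided several cases of the question whether value iteration reaches a given vector. We need a simulation whose outcome is read by comparison with the constant zero. The coding of configurations by digits is classical (cf. Koiran, Cosnard and Garzon [1994]).

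**Theorem 8.** *Let $\mu\in\mathcal G$ or $\mu=\mu^\dagger$. No algorithm decides whether a given communicating seven-state MDP with rational data has an optimal strategy under $\mu$. This holds for one fixed choice of actions and transitions, with only the rewards as input.*

**Proof:** A *queue machine* has control states $Q=\{0,\ldots,n_Q-1\}$ and an alphabet $\Gamma=\{0,\ldots,n_\Gamma-1\}$. Its rule assigns to each $(q,c)\in Q\times\Gamma$ a control state $q'$ and a nonempty word $w$. One step changes the configuration $(q,cc_2\cdots c_n)$ to $(q',c_2\cdots c_nw)$. We say that a run *halts* if it visits control state $0$, although the run formally continues.

A queue can simulate a universal Turing machine by cycling through its tape (cf. Manna [1974, Chapter 1]). Empty words can be replaced by a dummy letter that the machine merely copies. So there is a fixed queue machine, with $n_Q\ge2$, whose halting problem is undecidable. We may restrict attention to runs whose first two control states are nonzero.

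**Coding the configurations.** Let $B=50n_Qn_\Gamma$ and $\theta=1/n_Q-1/B$. For a word $w$, put $[w]=50\sum_iw_iB^{-i}$, so that $0\le[w]<\theta$. Code the configuration $(q,c_1\cdots c_n)$ by
$$(x,y)=\big(q/n_Q+[c_1\cdots c_n],\ B^{-n}\big)\in[0,1]^2.$$
Then $x<\theta$ if $q=0$, and $x\ge\theta+1/B$ otherwise. Let $(x_k,y_k)$ be the code after $k$ steps.

For $a=(q,c)$ with rule $(q',w)$, define
$$\alpha=\frac q{n_Q}+\frac{50c}B-\frac{q'}{Bn_Q},\qquad\beta=[w],\qquad\rho=B^{-|w|},$$
$$F_a(x,y)=\big(B(x-\alpha+\beta y),\ B\rho y\big).$$
Note that $|\alpha|,\beta\le1$ and $\rho\le1/B$. If $(x,y)$ codes $(\hat q,c_1\cdots c_n)$, then $F_a(x,y)$ is the code of $(q',c_2\cdots c_nw)$ with
$$50\big(n_\Gamma(\hat q-q)+c_1-c\big)$$
added to its first coordinate. Thus the correct choice $a=(\hat q,c_1)$ gives the next code. Every other choice gives a first coordinate of absolute value at least $49$ and a second coordinate in $[0,1]$.

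**Six polynomials.** For $\xi\in\mathbb R^5$, let
$$P_\xi(x,y)=-x^2+\xi_1+\xi_2x+\xi_3y+\xi_4xy+\xi_5y^2.$$
For $i\le5$, let $P_i$ correspond to the vector with entry $27$ in position $i$ and $-3$ elsewhere. Let $P_6$ correspond to $(-3,\ldots,-3)$. These six vectors have $\ell^1$-norm at most $39$. If $\|\xi\|_\infty<3$, then $P_\xi$ is a convex combination of $P_1,\ldots,P_6$ with positive weights, the first five being $(\xi_i+3)/30$.

Consider $B^{-2}P_i\circ F_a$. The term $-x^2$ contributes $-(x-\alpha+\beta y)^2$, which is $-x^2$ plus terms with coefficients in $[-2,2]$. The other five monomials become
$$B^{-2},\qquad B^{-1}(x-\alpha+\beta y),\qquad B^{-1}\rho y,\qquad\rho y(x-\alpha+\beta y),\qquad\rho^2y^2.$$
These contain no $x^2$, and their coefficients are at most $1/B$ in absolute value. Since $2+39/B<3$, there are positive rational probability vectors $\lambda^{i,a}$ and $\lambda$ such that
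$$B^{-2}P_i\circ F_a=\sum_j\lambda_j^{i,a}P_j,\qquad\theta^2-x^2=\sum_j\lambda_jP_j.\tag{4}$$

**The MDP.** The states are $o,1,\ldots,6$, and the initial state is $o$.

- In state $o$ the reward is $0$. Action *wait* stays at $o$. Action *enter* moves to $j$ with probability $\lambda_j/2$, and stays at $o$ with probability $\frac12$.
- In state $i$ the reward is $P_i(x_0,y_0)$. Action $a\in Q\times\Gamma$ moves to $j$ with probability $\lambda_j^{i,a}/2$, and to $o$ with probability $\frac12$.

This MDP is communicating with period one. Only its rewards depend on the initial configuration.

Let $W_k(i)$ be the best expected reward $k$ stages after a visit to $i$, counted only if $o$ is not visited in between. With $\kappa=1/(2B^2)$, we claim that
$$W_k(i)=\kappa^kP_i(x_k,y_k).$$
This holds for $k=0$. If it holds for $k$, then Eq. (4) gives
$$W_{k+1}(i)=\tfrac12\max_a\sum_j\lambda_j^{i,a}W_k(j)=\kappa^{k+1}\max_aP_i\big(F_a(x_k,y_k)\big).$$
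In the last maximum, the correct action yields at least $-40$. Every other action yields at most $-490$, because $P_i(x,y)\le-x^2+39|x|$ for $|x|\ge49$ and $y\in[0,1]$. So the correct action attains the maximum, which completes the induction.

By Eq. (4), the most that an excursion from $o$ can contribute, in expectation, $k+1$ stages after the action *enter* is
$$\omega_k=\tfrac12\kappa^k(\theta^2-x_k^2).$$
For a strategy $\sigma$, let $e_t$ be the probability of playing *enter* at stage $t$, with $e_t=0$ for $t\le0$. Decomposing by the last visit to $o$, we obtain
$$\mathbb E_\sigma[r_t]\le\sum_{k\ge0}\omega_ke_{t-1-k},\qquad\mathbb P_\sigma(s_t\ne o)=\sum_{k\ge0}2^{-k-1}e_{t-1-k}.\tag{5}$$
Both series converge uniformly in $t$. The theorem follows from the next two claims.

**Claim 1:** *If the run does not halt, always waiting is optimal for every charge.*

*Proof of Claim 1:* All $\omega_k$ are negative. By Eq. (5), no strategy has a positive expected reward at any stage, while waiting gives zero.

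**Claim 2:** *If the run halts, there is no optimal strategy under $\mu$.*

*Proof of Claim 2:* Some $\omega_k$ is positive. The decision maker can enter once, attain $\omega_k$, and wait after returning to $o$. Hence $V_{k+1}(o)>0$. Since waiting is available, $V_k(o)$ is nondecreasing in $k$, so the peak $\bar m$ is positive.

The first two control states are nonzero, so $\theta^2-x_k^2\le-B^{-2}$ for $k=0,1$. Moreover, $\theta^2-x_k^2\le1$ for all $k$, and $\kappa^2/(1-\kappa^2)<B^{-2}$. Therefore
$$\sum_{k\text{ even}}\omega_k<0,\qquad\sum_{k\text{ odd}}\omega_k<0.\tag{6}$$
Integrating Eq. (5) against $\phi$ shows that the gain is zero. The MDP is not flat, and Corollary 7 settles the case $\mu\in\mathcal G$.

Now let $\mu=\mu^\dagger$. By Eqs. (5) and (6) and translation invariance, there is $c>0$ such that every strategy satisfies
$$u_{\mu_0}(\sigma)\le2\sum_{k\ge0}\omega_k\,\phi\big(e\,\mathbb I_{\{t\equiv k\bmod2\}}\big)\le-c\,\phi(e).$$
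Also, $u_{\mu_*}(\sigma)\le\bar m$ by Lemma 2. Hence $u_\mu(\sigma)<\bar m/2$ if $\phi(e)>0$. By Eq. (5), the sequence $\mathbb P_\sigma(s_t\ne o)$ has $\phi$-integral $\phi(e)$. If this is zero, its $\mu$-integral is zero too, and then $u_\mu(\sigma)=0$. So every strategy earns less than $\bar m/2$.

Finally, fix $K$ and take $2^n>K$. At each of the $K$ stages $t$ preceding a stage $b\in2^n\mathbb N$, play a maximizer in the definition of $V_{b-t}$. At all other stages, never enter. Then $\phi(e)\le K2^{-n}$, and
$$u_{\mu_0}(\sigma)\ge-2RK2^{-n},\qquad u_{\mu_*}(\sigma)\ge\bar m-\epsilon_K.$$
Letting $n$ and then $K$ tend to infinity shows that $v_\mu=\bar m/2$. This value is not attained. ∎

## 6. Concluding remarks

**I. The generic set cannot be open.** No set of charges with property (a) of Theorem 6 has an interior point. Indeed, the even–or–odd MDP has an optimal strategy for a dense set of charges, as we now show.

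Let $O$ be the set of odd stages. Given $\mu\in\Delta^d$, define the signed charge $\nu(E)=\mu(E)-\mu(E+1)$ for $E\subseteq O$. If $h_t$ is the probability of choosing $(1,0)$ at stage $t\in O$, the payoff is $\mu(O+1)+\int_Oh\,d\nu$.

Let $\nu=\nu^+-\nu^-$ be the Jordan decomposition, and choose $E\subseteq O$ with $\nu^-(E)+\nu^+(O\setminus E)<\epsilon$. Add to $\mu$ the restriction of $\nu^-$ to $E$, and the restriction of $\nu^+$ to $O\setminus E$ shifted forward by one stage. After normalization, the resulting diffuse charge is within $2\epsilon$ of $\mu$. Its signed charge is nonnegative on subsets of $E$ and nonpositive on subsets of $O\setminus E$. Choosing $(1,0)$ exactly on $E$ is therefore optimal.

**II. The role of communication.** The finite list in Corollary 7(b) cannot in general be replaced by one strategy. Let the first action select one of the two states of a deterministic cycle with rewards $0$ and $1$. An optimal strategy exists for every diffuse charge, but the best choice depends on the mass of the odd stages.

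**III. Checking flatness.** Consider a communicating MDP with rational data. Its gain, the strategy $f_C$ and a rational invariant distribution $\psi$ are computable. By Lemma 3, failure of flatness has a finite certificate, namely an integer $k$ with $\psi\cdot V_k>g_C$. By Corollary 7 and Theorem 8, the least such $k$ has no computable bound in terms of the data. With deterministic transitions, however, the vectors $V_k$ take finitely many values and eventually repeat. Flatness is then decidable, and so is existence of optimal strategies for all diffuse charges.
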